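\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1.25in,left=1.25in,right=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}

\title{Marginal integration for causal inference from Markovian time series:
a short proof of the convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total effect of an intervention in a stationary Markovian time series can
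be estimated by averaging a nonparametric regression estimate over the values
that precede the intervention. The main theorem of Li, Ernest and B\"uhlmann
(Econom.\ Stat., vol.~2, 2017) states that this estimator has the error of a
one-dimensional smoother. We give a short, self-contained proof under weaker
assumptions. The density conditions of the theorem force observations at a
distance of order $\log n$ to be almost independent. After that, second moments
and Bernstein's inequality for independent variables suffice. No uniform
convergence theorem, mixing rate or Lipschitz kernel is needed. We also point
out a difficulty with the original assumptions at the boundary of the support,
and our formulation resolves it.
\end{abstract}

\section{Introduction}

Causal questions about time series are often posed in terms of prediction,
following Granger~\cite{granger}. One may also ask, following
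Pearl~\cite{pearl}, what would happen if a variable were set from the outside.
For a multivariate series this leads to the total causal effect
\[
\E[X_{c_1,t}\mid \Do(X_{c_2,t-s}=x)],
\]
the mean of component $c_1$ when component $c_2$ was set to $x$ at a time $s$
steps earlier. If the series is Markovian and has no instantaneous effects, the
backdoor formula writes this quantity as a regression function averaged over
the recent past of the intervention. The regression function has many
arguments, but its average has only one. Li, Ernest and
B\"uhlmann~\cite[Theorem~1]{leb} state that the corresponding marginal
integration estimator attains the one-dimensional rate $n^{-2/5}$.

The analysis has two difficulties. The regression estimate has a random
denominator, and it is averaged over the same dependent observations from which
it was computed. We show that a single decoupling inequality removes both.

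\subsection{Related work and our contribution}

Marginal integration goes back to Tj{\o}stheim and Auestad~\cite{ta},
Newey~\cite{newey} and Linton and Nielsen~\cite{ln}. For independent data, the
estimator considered here was analysed by Fan, H\"ardle and Mammen~\cite{fhm}
and applied to causal inference by Ernest and B\"uhlmann~\cite{eb}. Related
estimators for strongly mixing data are studied by Masry and
Tj{\o}stheim~\cite{mt}, Cai and Fan~\cite{cf}, and Kong, Linton and
Xia~\cite{klx}, the last through a uniform Bahadur representation. That theory
gives limit distributions and is not restricted to Markovian processes. We
attempt neither.

The proof in \cite{leb} modifies the proof in \cite{fhm}. It imports a central
limit theorem for mixing sequences and Hansen's uniform convergence
theorem~\cite{hansen}, and then bounds four double sums by distinguishing
patterns of coinciding indices. For two of the sums, terms with four distinct
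indices are set to zero, a step that needs an additional argument when the data
are dependent.

Our starting point is that the assumptions of \cite{leb} imply much more than
strong mixing: the process is $\psi$-mixing at an exponential rate. This has
two consequences. First, the denominator can be controlled directly at the
sample points, so uniform convergence is not required. Second, the one double
sum that remains can be bounded through the supremum of its summand, so
overlapping windows and coinciding indices need no separate treatment. The
price is a factor $\log n$, and the bandwidth condition of \cite{leb} pays for
exactly this factor. Apart from the backdoor formula, we quote only two
textbook inequalities, both stated in Section~\ref{sec:lemmata}.

The individual tools are classical. Linearising and then projecting a
$V$-statistic is the scheme of Newey~\cite{newey}, and expanding around
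expected kernel averages is explained in the introduction of \cite{klx}.
Lemma~\ref{lem:mix} is a version of results of Blum, Hanson and
Koopmans~\cite{bhk} and Bradley~\cite{bradley83}; see also
\cite[Section~3]{bradley05}. The count of quadruples in
Lemma~\ref{lem:sums}(b) is a crude form of an argument of
Yoshihara~\cite{yoshihara}, and a union bound over the sample points is a
familiar device for independent data. Our contribution is the observation that
these tools apply here and are enough, together with the treatment of the
boundary in Section~\ref{sec:boundary}.

\section{Marginal integration for Markovian time series}

\subsection{The setting and the estimator}

Let $\bX_t=(X_{1,t},\ldots,X_{l,t})$, $t\in\Z$, be a strictly stationary
Markovian process of order $p_0$, observed at times $1,\ldots,n$. As in
\cite{leb}, it is generated by a time-invariant structural equation model
without instantaneous effects: the parents of $X_{c,t}$ lie among
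$\bX_{t-1},\ldots,\bX_{t-p_0}$, and the components of $\bX_t$ are independent
given the past. Fix components $c_1,c_2$, a lag $s\ge1$, an integer $p\ge p_0$
and an intervention value $x$. Put $q=pl$, $N=n-s-p$ and
\[
Y_j=X_{c_1,j+p+s},\qquad U_j=X_{c_2,j+p},\qquad
Z_j=(\bX_{j+p-1},\ldots,\bX_j)\in\R^q .
\]
The data are $\xi_j=(Y_j,U_j,Z_j)$, $1\le j\le N$, and $\xi=(Y,U,Z)$ denotes a
generic one. The adjustment variables $(Z_j)$ form a stationary Markov chain.
Write $\pi$ for the law of $Z$, $\cZ$ for its support, and
$m(u,z)=\E[Y\mid U=u,Z=z]$. Since $Z$ contains all parents of $U$ and none of
its descendants, the backdoor formula \cite[Theorem~3.3.2]{pearl} gives
\begin{equation}\label{eq:backdoor}
\mu:=\E[X_{c_1,t}\mid\Do(X_{c_2,t-s}=x)]=\int m(x,z)\,\pi(dz).
\end{equation}
As in \cite{leb}, conditions on $m$ refer to the version that appears in
\eqref{eq:backdoor}.

Let $K$ and $L$ be kernels on $\R$ and $\R^q$, with bandwidths $h_1$ and $h_2$,
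and set
\[
w(\xi,z)=\frac{1}{h_1h_2^q}\,K\Big(\frac{U-x}{h_1}\Big)L\Big(\frac{Z-z}{h_2}\Big).
\]
The partially locally linear estimate $\hat m(x,z)$ is the intercept $\alpha$
obtained from the normal equations of the criterion
$\sum_{j}(Y_j-\alpha-\beta(U_j-x))^2w(\xi_j,z)$. It may be defined arbitrarily
when these equations are singular. The marginal integration estimator is
\[
\hat\mu=\frac1N\sum_{i=1}^N\hat m(x,Z_i).
\]

\subsection{Asymptotic result}

\begin{assumption}\label{ass}
There are an interval $I=[x-\delta,x+\delta]$ with $\delta>0$, a convex set
$\cD\supseteq\cZ$ and an integer $d\ge1$ such that the following hold.
\begin{enumerate}
\item The process is bounded and strongly mixing.
\item For some $\kappa\ge1$, the pair $(Z_0,Z_\kappa)$ has a bounded Lebesgue
density.
\item The pair $(U,Z)$ has a bounded Lebesgue density $f$, and
$\inf_{I\times\cZ}f>0$.
\item On $I\times\cD$, the functions $f$ and $m$ are bounded, as are their
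partial derivatives of order at most $2$ in $u$ and those of order at most $d$
in $z$.
\item Both kernels are bounded, have bounded support and integrate to one. The
kernel $K$ is symmetric with $\nu:=\int a^2K(a)\,da\ne0$. The moments of $L$ of
orders $1,\ldots,d-1$ vanish. For all large $n$ and all $z\in\cZ$, the window
$z+h_2\,\supp(L)$ lies in $\cD$. The kernel $L$ may depend measurably on $z$,
provided that the bounds on its size and support do not.
\item The bandwidths tend to zero, $nh_1h_2^{2q}/\log^2n\to\infty$ and
$h_2^d=O(h_1^2)$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm}
In the setting above and under Assumption~\ref{ass},
\[
\hat\mu-\E[X_{c_1,t}\mid\Do(X_{c_2,t-s}=x)]=O(h_1^2)+O_p\big(1/\sqrt{nh_1}\big).
\]
\end{theorem}

\begin{remark}\label{rem:contains}
Theorem~1 of \cite{leb} has the same estimator and conclusion, and its
Assumptions 1.1--1.9 give ours with a fixed kernel $L$ and a large ball $\cD$.
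Item~1 is contained in their 1.1 and 1.2. Their 1.5 bounds the joint density of
two windows of length $p+1$. Taking disjoint windows and integrating out
bounded coordinates yields item~2 and the upper bound on $f$. The rest of
items 3 and 4 is in their 1.3 and 1.6, item~5 is their 1.7, and item~6 follows
from their 1.9. (The normalisation of the kernels, $\nu\neq0$ and
$h_1,h_2\to0$ are the usual conventions of local linear smoothing and are
implicit there.) We do not use the polynomial mixing rate in 1.1, the
conditional density bound 1.4, the Lipschitz condition 1.8, or the other two
bandwidth conditions in 1.9.
\end{remark}

\begin{remark}
If $q<d$, then $h_1=n^{-1/5}$ and $h_2=n^{-2/(5d)}$ satisfy item~6, and the
error is $O_p(n^{-2/5})$.
\end{remark}

The proof of Theorem~\ref{thm} is given in Appendix~\ref{app:proof}.

\subsection{Boundary effects}\label{sec:boundary}

The smoothness conditions in \cite{leb} are stated without restriction on the
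domain, and the proof there expands over whole kernel windows.
Remark~\ref{rem:contains} reads them in this way. Taken literally in $\R^q$,
however, they conflict with the lower bound on $f$: a density that is bounded
below on $I\times\cZ$ jumps at the boundary of $\cZ$. Our proof makes no use of
this conflict. It applies unchanged to components with values on a circle,
where there is no boundary and a fixed kernel can be used.

In $\R^q$, the conflict is the reason why we introduce $\cD$ and let $L$ depend
on $z$. For example, a process on $[-1,1]^l$ with a smooth positive transition
density satisfies items 1--5 for $|x|<1$ with $\cD=\cZ=[-1,1]^q$. For $L$, take
a product of one-sided kernels of order $d$, each pointing from the
corresponding coordinate of $z$ towards the farther end of $[-1,1]$. These are
boundary kernels in the sense of Gasser and M\"uller~\cite{gm}.

One might instead keep a fixed symmetric kernel and ask for smoothness only
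within the support. Under that reading the theorem is false.

\begin{proposition}\label{prop}
Read Assumptions 1.1--1.9 of \cite{leb} as requiring derivatives only within
the support, and joint or conditional densities only for windows that do not
overlap. Then there are a bivariate process, kernels and bandwidths that
satisfy them with $h_1=n^{-1/5}$, and for which $n^{1/4}(\hat\mu-\mu)$
converges in probability to a nonzero constant.
\end{proposition}

The example is given in Appendix~\ref{app:example}. It plays no part in the
proof of Theorem~\ref{thm}.

\section{Conclusions}

For a strongly mixing Markovian process, the density bounds imposed for
marginal integration already reduce its analysis to a calculation with almost
independent variables. The stochastic error then follows from the size and the
support of the kernel weights. Smoothness enters only in one deterministic
Taylor expansion, and this is also the only place where the boundary matters.

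\appendix

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

\begin{proof}[Sketch of the proof]
We centre the local fit at its population version, whose intercept is within
$O(h_1^2)$ of $m(x,z)$. Replacing the random design matrix by its mean leaves
one double sum, and this is close to a single sum with variance $O(1/(nh_1))$.
Both approximations cost $O_p(\log n/(nh_1h_2^q))$, which is negligible by
item~6. The details follow.
\end{proof}

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$,
on $z\in\cZ$ or on time indices. With $c$ from Lemma~\ref{lem:mix} below, put
\[
B=\frac1{h_1h_2^q},\qquad r=\Big\lceil\frac2c\log N\Big\rceil,\qquad
\eps=\frac{rB}{N}.
\]
Item~6 gives
\begin{equation}\label{eq:eps}
\eps\sqrt{Nh_1}\to0\qquad\text{and}\qquad\eps\log N\to0 .
\end{equation}
We call a real function $F=F_n$ \emph{admissible} if, for all $z\in\cZ$,
\[
|F(\cdot,z)|\le CB,\qquad \E|F(\xi,z)|\le C,\qquad \E F(\xi,z)=0 .
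\]

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $v=(1,(U-x)/h_1)^\top$ and $w=w(\xi,z)$. By items 3 and 5, $|w|\le CB$,
$\E|w|\le C$, and $v$ is bounded where $w\ne0$. Define
\[
S(z)=\E[wvv^\top],\qquad T(z)=\E[wvY],\qquad\theta(z)=S(z)^{-1}T(z).
\]
Define $\hat S$, $\hat T$ and $\hat\theta$ in the same way, with the average
over $\xi_1,\ldots,\xi_N$ in place of $\E$. Then $\hat m(x,z)$ is the first
coordinate $\hat\theta_1(z)$.

\medskip\noindent\emph{Step 1: the population fit.}
For $\phi=f$ and $\phi=mf$, Taylor's formula and items 4--6 give
\[
\int L(b)\,\phi(u,z+h_2b)\,db=\phi(u,z)+O(h_2^d)=\phi(u,z)+O(h_1^2),
\]
uniformly on $I\times\cZ$. Hence, with $v_a=(1,a)^\top$,
\begin{align*}
S(z)&=\int K(a)\,v_av_a^\top f(x+h_1a,z)\,da+O(h_1^2),\\
T(z)&=\int K(a)\,v_a\,m(x+h_1a,z)f(x+h_1a,z)\,da+O(h_1^2).
\end{align*}
In particular $S(z)=f(x,z)\,\diag(1,\nu)+O(h_1)$, so item~3 yields
\begin{equation}\label{eq:inverse}
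\|S(z)^{-1}\|\le C .
\end{equation}
Moreover $m(x+h_1a,z)=v_a^\top\theta^*+O(h_1^2)$, where
$\theta^*=(m(x,z),\,h_1\partial_um(x,z))^\top$. Thus $T=S\theta^*+O(h_1^2)$,
and therefore $\theta_1(z)=m(x,z)+O(h_1^2)$ uniformly on $\cZ$. By
\eqref{eq:backdoor},
\begin{equation}\label{eq:bias}
\int\theta_1\,d\pi=\mu+O(h_1^2).
\end{equation}

\medskip\noindent\emph{Step 2: linearisation.}
Let $R(\xi,z)=wv\,(Y-v^\top\theta(z))$. It has mean zero, and its sample
average is $\hat R=\hat T-\hat S\theta$. By \eqref{eq:inverse}, $\theta$ is
bounded, so the entries of $R$ and of $wvv^\top-S(z)$ are admissible.
Lemma~\ref{lem:sums}(a) and \eqref{eq:inverse} show that
$\max_i\|\hat S(Z_i)^{-1}\|\le C$ with probability tending to one. On this
event we have, at every $Z_i$,
\[
\hat\theta-\theta=\hat S^{-1}\hat R
=S^{-1}\hat R+\hat S^{-1}(S-\hat S)S^{-1}\hat R .
\]
The last term has norm at most $C\|\hat S(Z_i)-S(Z_i)\|\,\|\hat R(Z_i)\|$. The
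expectation of this product is at most $C\eps$, by the Cauchy--Schwarz
inequality and Lemma~\ref{lem:sums}(a). Let $F(\xi,z)$ be the first coordinate
of $S(z)^{-1}R(\xi,z)$. Averaging over $i$ gives
\[
\hat\mu=\frac1N\sum_{i}\theta_1(Z_i)+\frac1{N^2}\sum_{i,j}F(\xi_j,Z_i)+O_p(\eps).
\]

\medskip\noindent\emph{Step 3: projection.}
The function $F$ is admissible. With $g(\xi)=\int F(\xi,z)\,\pi(dz)$,
Lemma~\ref{lem:sums}(b) gives
\[
\hat\mu=\frac1N\sum_{j}G(\xi_j)+O_p(\eps),\qquad G(\xi)=\theta_1(Z)+g(\xi).
\]
Now $F(\xi,z)$ vanishes unless $\|z-Z\|\le Ch_2$, and $\pi$ has a bounded
density by items 1 and 3. Therefore $|g|\le CBh_2^q=C/h_1$. By Fubini's theorem
$\E g=0$ and $\E|g|\le C$. It follows that $\E G=\int\theta_1\,d\pi$ and
$\E G^2\le C/h_1$. Chebyshev's inequality, \eqref{eq:var} and \eqref{eq:eps}
now give
\begin{equation}\label{eq:stoch}
\hat\mu=\int\theta_1\,d\pi+O_p\big(1/\sqrt{nh_1}\big).
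\end{equation}
Together with \eqref{eq:bias}, this proves the theorem.
\end{proof}

\subsection{Lemmata}\label{sec:lemmata}

We use two standard inequalities. If $V$ is a bounded function of
$(\bX_t)_{t\le0}$ and $W$ is a bounded function of $(\bX_t)_{t\ge k}$, then
$|\Cov(V,W)|\le4\alpha_k\|V\|_\infty\|W\|_\infty$, where $\alpha_k$ is the
strong mixing coefficient \cite[Proposition~2.5(ii)]{fy}. If $V_j$ are
independent and centred, with $|V_j|\le b$ and $\sum_j\E V_j^2\le\sigma^2$,
then Bernstein's inequality \cite[Lemma~2.2.9]{vw} states that
$P(|\sum_jV_j|>t)\le2\exp\{-t^2/(2\sigma^2+2bt/3)\}$.

\begin{lemma}\label{lem:mix}
Under items 1--3 there are $c>0$ and $k_0$ with the following property. For
$k\ge k_0$, let $V=(\xi_j)_{j\le0}$ and $W=(\xi_j)_{j\ge k}$, and let $W'$ be a
copy of $W$ independent of $V$. Then, for every bounded measurable $\Phi$,
\begin{equation}\label{eq:mix}
|\E\Phi(V,W)-\E\Phi(V,W')|\le e^{-ck}\,\E|\Phi(V,W')| .
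\end{equation}
Consequently, for every bounded measurable $G$,
\begin{equation}\label{eq:var}
\Var\Big(\frac1N\sum_{j=1}^NG(\xi_j)\Big)\le\frac CN\,\E G(\xi)^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $p=0$, then $V$ and $W$ are independent for $k>s$ and \eqref{eq:mix} is
trivial. Let $p\ge1$. By item~3 the density of $\pi$ is bounded below on $\cZ$.
So by item~2, the pair $(Z_0,Z_\kappa)$ has a bounded density $\rho$ with
respect to $\pi\otimes\pi$. Let $k\ge2\kappa+p$. Given
$Z_\kappa,\ldots,Z_{k-\kappa}$, the Markov property makes $Z_0$ and $Z_k$
independent, with $\pi$-densities $\rho(\cdot,Z_\kappa)$ and
$\rho(Z_{k-\kappa},\cdot)$. Hence $(Z_0,Z_k)$ has the
$\pi\otimes\pi$-density
\[
\rho_k(a,b)=\E[\rho(a,Z_\kappa)\,\rho(Z_{k-\kappa},b)].
\]
Both factors have mean one for almost all $a$ and $b$, so $\rho_k(a,b)-1$ is
their covariance. Therefore
\[
\psi_k:=\|\rho_k-1\|_{L^\infty(\pi\otimes\pi)}
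\le4\|\rho\|_\infty^2\,\alpha_{k-2\kappa-p+1}\to0 .
\]
The Chapman--Kolmogorov equation can be written as
\[
\rho_{j+k}(a,b)-1=\int(\rho_j(a,z)-1)(\rho_k(z,b)-1)\,\pi(dz).
\]
Thus $\psi_{j+k}\le\psi_j\psi_k$, and $\psi_k$ decays exponentially.

By the Markov property again, $\rho_k(Z_0,Z_k)$ is also the density of the
joint law of $(Z_j)_{j\le0}$ and $(Z_j)_{j\ge k}$ with respect to the product
of their laws. Since $\xi_j$ is a function of $Z_j,\ldots,Z_{j+s+1}$, we obtain
\eqref{eq:mix} with the factor $\psi_{k-s-1}$, which is at most $e^{-ck}$ for
suitable $c$ and all large $k$.

Finally, $|\Cov(G(\xi_0),G(\xi_k))|$ is at most $\E G^2$ for all $k$, and at
most $e^{-ck}\E G^2$ for $k\ge k_0$ by \eqref{eq:mix}. Summing gives
\eqref{eq:var}.
\end{proof}

\begin{lemma}\label{lem:sums}
Assume items 1--3 and 6, and let $F$ be admissible. Put
$D_i=N^{-1}\sum_{j=1}^NF(\xi_j,Z_i)$ and $g(\xi)=\int F(\xi,z)\,\pi(dz)$. Then
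\begin{enumerate}
\item[(a)] $\max_{i\le N}\E D_i^2\le C\eps$, and $\max_{i\le N}|D_i|\to0$ in
probability;
\item[(b)] $N^{-2}\sum_{i,j}F(\xi_j,Z_i)=N^{-1}\sum_jg(\xi_j)+O_p(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the choice of $r$, the factor in \eqref{eq:mix} is at most $N^{-2}$ for
$k\ge r$.

(a) Consider at most $N$ observations whose indices are pairwise at least $r$
apart. By repeated use of \eqref{eq:mix}, their joint law is at most
$(1+N^{-2})^N\le2$ times the law of independent copies.

Fix $i$. The terms with $|j-i|<r$ contribute at most $C\eps$ to $|D_i|$. The
rest of $D_i$ is the average of the $r$ variables
\[
A_{i,a}=\frac rN\sum_{\substack{j\equiv a\ (\mathrm{mod}\ r)\\ |j-i|\ge r}}
F(\xi_j,Z_i),\qquad a=1,\ldots,r .
\]
The indices that occur in $A_{i,a}$, including $i$, are pairwise at least $r$
apart. At the cost of a factor $2$ in probabilities and second moments, we may
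therefore treat these observations as independent. Given $Z_i$, the variable
$A_{i,a}$ is then a sum of at most $2N/r$ independent centred terms bounded by
$C\eps$. Since $\E F(\xi,z)^2\le CB$, their variances add up to at most
$(2N/r)(r/N)^2CB\le C\eps$. With Bernstein's inequality, we obtain
\[
\E A_{i,a}^2\le C\eps,\qquad
P(|A_{i,a}|>t)\le4e^{-t^2/(C\eps)}\quad(0<t\le1).
\]
The first bound gives $\E D_i^2\le C\eps$. The second, summed over the $Nr$
pairs $(i,a)$, tends to zero for each fixed $t$ by \eqref{eq:eps}.

(b) The function $H(\xi,z)=F(\xi,z)-g(\xi)$ is bounded by $CB$, and it has mean
zero in either argument when the other is held fixed. Expand
\[
\E\Big(\sum_{i,j}H(\xi_j,Z_i)\Big)^2
=\sum_{i,j,i',j'}\E\big[H(\xi_j,Z_i)H(\xi_{j'},Z_{i'})\big],
\]
and order the four indices of a term as $t_1\le t_2\le t_3\le t_4$. Suppose
that $t_2-t_1\ge r$ or $t_4-t_3\ge r$. The term would vanish if the isolated
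observation, $\xi_{t_1}$ or $\xi_{t_4}$, were independent of the other three.
By \eqref{eq:mix} it is therefore at most $CB^2N^{-2}$. There are at most
$24N^2r^2$ other terms, and each is at most $CB^2$. The total is at most
$CN^2r^2B^2=CN^4\eps^2$, which proves (b).
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{app:example}

\begin{proof}
Let $\varphi(y)=(y^2+y-1/3)/2$, so that $\int_{-1}^1\varphi=0$ and
$|\varphi|\le5/6$ on $[-1,1]$. Let $(X_{1,t})$ be the stationary Markov chain
on $[-1,1]$ with transition density $(1+\varphi(y)\varphi(y'))/2$. Its marginal
law is uniform, and its $k$-step transition density is
$(1+\lambda^{k-1}\varphi(y)\varphi(y'))/2$, where
$\lambda=\frac12\int_{-1}^1\varphi^2\in(0,1)$. Let $(X_{2,t})$ be an
independent sequence of i.i.d.\ uniform variables on $[-1,1]$. Take
$p=p_0=s=1$, $c_1=1$, $c_2=2$ and $x=0$. Then $f=1/8$ on $[-1,1]^3$, and for
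$z=(y,y')$ we have $m(u,z)=m(y):=\lambda\varphi(y)/6$.

Let $K$ be the Epanechnikov kernel, and let $L=\ell\otimes\ell$ with the
fourth-order kernel $\ell(b)=\frac{15}{32}(1-b^2)(3-7b^2)$ on $[-1,1]$. Take
$h_1=n^{-1/5}$ and $h_2=n^{-1/8}$, with $q=2$ and $d=4$. The process mixes
exponentially fast, its finite-dimensional densities are bounded above and
below on their supports, and the kernels are Lipschitz. Furthermore,
\[
nh_1h_2^{4}=n^{3/10},\qquad h_1^4/h_2^2=n^{-11/20},\qquad
h_2^4/h_1^2=n^{-1/10},\qquad h_1h_2^2=n^{-9/20}.
\]
Hence Assumptions 1.1--1.9 of \cite{leb} hold in the stated sense, with a
sufficiently large mixing exponent.

For $0\le t\le1$ put
\[
M_0(t)=\int_{-t}^1\ell(b)\,db,\qquad
M_1(t)=\int_{-t}^1b\,\ell(b)\,db=\tfrac5{64}(1-t^2)^2(1-7t^2).
\]
The function $M_0$ first increases from $1/2$ and then decreases to $1$. So
$S(z)$ equals $\frac18\diag(1,\nu)$ times a factor of at least $1/4$, and
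\eqref{eq:inverse} holds. Steps 2 and 3 above use smoothness and the window
condition only through \eqref{eq:inverse}. Therefore \eqref{eq:stoch} remains
valid.

Since $m$ is quadratic, $\theta_1(z)=m(y)$ for $|y|\le1-h_2$. At
$y=\pm(1-th_2)$ with $0\le t\le1$,
\[
\theta_1(z)-m(y)=\mp h_2\,m'(\pm1)\,M_1(t)/M_0(t)+O(h_2^2).
\]
As $m'(1)-m'(-1)=\lambda/3$, integration gives
\[
\int\theta_1\,d\pi-\mu=-\frac{\lambda J}{6}\,h_2^2+O(h_2^3),\qquad
J=\int_0^1\frac{M_1(t)}{M_0(t)}\,dt .
\]
The function $M_1$ integrates to zero over $[0,1]$, and it changes from
positive to negative at $t_0=1/\sqrt7$. Since
$M_0(t_0)=\frac12+\frac{67}{56\sqrt7}<1$, the function $M_0$ is smaller than
$M_0(t_0)$ before $t_0$ and larger after it. Thus
\[
J=\int_0^1M_1(t)\Big(\frac1{M_0(t)}-\frac1{M_0(t_0)}\Big)dt>0 .
\]
By \eqref{eq:stoch}, $n^{1/4}(\hat\mu-\mu)\to-\lambda J/6\ne0$ in probability.
\end{proof}

\end{document}
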